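# A SHORT PROOF OF THE MEAN SQUARED ERROR FORMULA FOR THE MULTISTAGE KERNEL SMOOTHER

Claude

*Autonomous unpublished manuscript*

*Abstract:* Chen (1996) stated that, when $E(Z\mid X,Y)=E(Z\mid Y)$, a two-stage kernel estimator of $E(Z\mid X=x)$ has the same first order mean squared error as if $E(Z\mid Y)$ were known. We give a short and complete proof for all of his kernels and bandwidths. We assume his conditions and three that his argument leaves implicit: boundedness of $\mathrm{Var}(Z\mid X,Y)$, continuity of a conditional variance at $x$, and regularity of the density of $Y$ (a bounded second derivative suffices). Examples show that the statement is false if the first or the third is omitted.

*Key words and phrases:* Kernel regression, Markov property, mean squared error, multistage smoother.

## 1. Introduction

Let $(X_i,Y_i,Z_i)$, $i=1,\dots,n$, be independent copies of a triple satisfying $E(Z\mid X,Y)=f(Y)$. The target is
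$$m(x)=E(Z\mid X=x)=E\{f(Y)\mid X=x\}.$$
The Nadaraya-Watson (N-W) estimator smooths $Z$ against $X$. Chen (1996) proposed to smooth $Z$ against $Y$ first:
$$\hat m(x)=\frac{\sum_k K((x-X_k)/h_2)\hat f(Y_k)}{\sum_k K((x-X_k)/h_2)},\qquad 
\hat f(y)=\frac{\sum_j K((y-Y_j)/h_1)Z_j}{\sum_j K((y-Y_j)/h_1)}.\tag{1}$$
When the respective denominator vanishes, we set $\hat m(x)=0$ or $\hat f(Y_k)=Z_k$. The second case cannot occur if $K(0)>0$.

Chen's main theorem says that estimating $f$ costs nothing to first order. Related predictors for time series were studied by De Gooijer, Gannoun and Zerom (2002) and by Chen, Yang and Hafner (2004). Kennedy (2020) gives general bounds for regression on estimated responses, but these require a split sample, which (1) does not use.

Chen's outline of proof replaces the random denominators by their limits and multiplies out the first-stage sums. The off-diagonal part alone produces seven types of terms. A similar calculation for a cross term is omitted, and the leading term is quoted from the literature.

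We keep the first-stage weights normalized and center $\hat f$ at its population version. The weights attached to $Y_k$ and $Y_l$ are two probability vectors. Their inner product is at most the largest entry of either, and it is zero unless $Y_k$ and $Y_l$ are close. This inequality and one application of Chebyshev's inequality replace the term-by-term expansion. No cross term has to be computed, and no result on kernel regression is quoted.

The comparison with an estimator that knows $f$, and the separation of diagonal from off-diagonal terms, are Chen's. Centering at a ratio of expectations and treating a small denominator separately are familiar from distribution-free regression theory; see Greblicki, Krzyżak and Pawlak (1984) and Györfi, Kohler, Krzyżak and Walk (2002). Covariance bounds based on locality are used for split samples by McClean, Balakrishnan, Kennedy and Wasserman (2024).

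Taken literally, Chen's theorem is false, so it cannot be proved from his printed Conditions (C1)-(C5) alone. We add three conditions, each corresponding to a step in his argument.

* (C6) bounds $\mathrm{Var}(Z\mid X,Y)$. Chen identifies this variance with $\mathrm{Var}(Z\mid Y)$, which he assumes bounded.
* (C7) makes $\mathrm{Var}\{f(Y)\mid X=t\}$ continuous at $x$, as is usual for the N-W formula that he quotes.
* (C8) is a regularity condition on the density of $Y$, which he expands inside an expectation. His (C2) asks for a finite second derivative of a density that is attributed to $X$ but written with his symbol for the density of $Y$. If this is read as a bounded second derivative for both, then (C8) follows.

Section 2 states the results. Section 3, which is not needed for the proofs, shows that neither (C6) nor (C8) can be omitted. Section 4 is a summary. The Appendix contains the conditions and the proofs.

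## 2. Asymptotic Properties

Write $p$, $p_X$ and $p_Y$ for the densities of $(X,Y)$, $X$ and $Y$. Put $k_1=\int K^2(z)dz$, $k_2=\int z^2K(z)dz$, and
$$u(x)=\mathrm{Var}\{f(Y)\mid X=x\},\qquad \sigma^2(x)=\mathrm{Var}(Z\mid X=x),$$
$$\mu(x)=k_2\Big\{\frac{m'(x)p_X'(x)}{p_X(x)}+\frac{m''(x)}2\Big\},\qquad D_1(x)=\frac{k_1u(x)}{p_X(x)},\qquad D_2(x)=\mu(x)^2.$$
Fix $x$ in the interval of interest with $D_1(x),D_2(x)>0$, so that the bandwidth below is defined.

**Theorem 1.** *Assume Conditions* (C1)-(C8) *of the Appendix. Let $h_2=\{D_1(x)/4D_2(x)\}^{1/5}n^{-1/5}$, $nh_1\to\infty$ and $h_1=o(h_2)$. Then*
$$E\{\hat m(x)-m(x)\}^2=(4^{1/5}+4^{-4/5})D_1(x)^{4/5}D_2(x)^{1/5}n^{-4/5}+o(n^{-4/5}).\tag{2}$$

**Corollary 1.** *Suppose also that $\sigma^2$ is continuous at $x$. The mean squared error of the N-W estimator at its asymptotically optimal bandwidth, divided by* (2), *tends to $\{\sigma^2(x)/u(x)\}^{4/5}$.*

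**Proof.** Apply Steps 1 and 3 of the proof in the Appendix with $Z_k$ as the response and no remainder term. This replaces $u$ by $\sigma^2$. ∎

The same proof identifies the effect of the first-stage bias. Define
$$p_h(y)=\int K(z)p_Y(y+hz)dz,\qquad f_h(y)=\frac{\int K(z)f(y+hz)p_Y(y+hz)dz}{p_h(y)},$$
with $f_h(y)=f(y)$ if $p_h(y)=0$, and let
$$\beta_n=\frac{E[K((x-X)/h_2)\{f_{h_1}(Y)-f(Y)\}]}{h_2\,p_X(x)}.$$

**Theorem 2.** *Under the assumptions of Theorem 1, with part* (b) *of* (C8) *omitted,*
$$E\{\hat m(x)-m(x)\}^2=\{1+o(1)\}\Big[\frac{D_1(x)}{nh_2}+\{\mu(x)h_2^2+\beta_n\}^2\Big].\tag{3}$$

## 3. Two Examples

In both examples $K$ is uniform on $[-1,1]$, $f(y)=y$, and $\eta$ is standard normal and independent of $(X,Y)$. The letters $c$ and $C$ denote positive constants.

**Example 1: (C1)-(C7) do not imply (2).** Let $Z=Y+\eta$. For $i\ge2$ put $\delta_i=1/i!$ and $I_i=[4i,4i+1]$. Take smooth, nonzero, 4-periodic functions $\chi,\psi$ with values in $[0,1]$, supported modulo 4 in $[0,1/4]$ and $[1/2,1]$ respectively. Take a smooth $\pi>0$ with bounded derivative and $\int(1+y^2)\pi(y)dy<\infty$, equal to $1$ on $[-1,2]$ and to $\delta_i$ on $[4i-1,4i+2]$. Set
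$$q_0=\chi1_{[0,1]},\qquad q_1(y)=\sum_i\delta_i^2\chi(y/\delta_i^4)1_{I_i}(y),\qquad r(y)=\pi(y)+\sum_i\delta_i\psi(y/\delta_i^4)1_{I_i}(y),$$
$$p(t,y)\propto a_0(t)q_0(y)+a_1(t)q_1(y)+a_2(t)(r-q_0-q_1)(y).$$
Here the $a_j$ are smooth densities with bounded first derivatives. The first two have compact support and are positive on the interval $A_\varepsilon$ of the Appendix, while $a_2$ vanishes exactly on $A_\varepsilon$. Choosing $a_0'(x)=a_1'(x)=a_0''(x)=0\ne a_1''(x)$ gives $D_2(x)>0$.

The density $p_Y\propto r$ is smooth, and $p$ is Hölder continuous with exponent $1/4$. The function $m$ is smooth and is constant outside a compact set. Given $X\in A_\varepsilon$, the variable $Y$ lies in the support of $q_0+q_1$. There $p_Y'=0$, and $p_h\ge p_Y$ for $h\le1$. Hence $g_4=0$ and (C8a) holds. The functions $g_2$ and $g_3$ are bounded because $\sum\delta_i<\infty$. Thus (C1)-(C7) hold and Theorem 2 applies.

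Take $h=h_1=n^{-1/4}$ and $n=(i!)^{16}$, so that $h=\delta_i^4$. On the support of $q_0+q_1$ consider
$$f_h(y)-y=h\int_{-1}^1z\,r(y+hz)dz\Big/\int_{-1}^1r(y+hz)dz.$$

* On $[0,1]$, and on $I_j$ for $j<i$, this is zero, because $r$ is constant on the window.
* On $I_i$ it is at least $ch$, because the window contains exactly one bump of $\psi$, located in $z\ge1/4$.
* On the remaining blocks it is at least $-h$, and these blocks have total $q_1$-mass $o(\delta_i^2)$.

The $q_1$-mass of $I_i$ is a constant multiple of $\delta_i^2$. Therefore $\beta_n\ge ch\delta_i^2=cn^{-3/8}$ for large $i$. By (3), the mean squared error is at least $cn^{-3/4}$ along this subsequence.

**Example 2: (C6) cannot be omitted.** Let $(X,Y)$ be standard bivariate normal with correlation $1/2$, and let $x=1$. For $i\ge1$ put
$$J_i=(1+2^{-i-1},1+2^{-i}],\qquad L_i=\{y:2^{-i-1}<P(Y>y)\le2^{-i}\}.$$
Let $Z=Y+s(X,Y)\eta$, where $s^2(t,y)=1/P(X\in J_i\mid Y=y)$ on $J_i\times L_i$ and $s=0$ elsewhere. Then $\mathrm{Var}(Z\mid Y)\le1$. On $L_i$ we have $0\le y\le C\sqrt i$ and $p_Y(y)\le C\sqrt i\,2^{-i}$. The density of $X$ given $Y=y\in L_i$ therefore varies by a bounded factor over $J_i$, so $E(s^2\mid X)$ is bounded. All conditions except (C6) hold, with (C8) supplied by Lemma 1.

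Write $\hat m(x)=\sum_j\omega_jZ_j$. The mean squared error is that of the model with $s=0$, which satisfies (2), plus $nE\{\omega_1^2s^2(X_1,Y_1)\}$.

Take $h_1=n^{-9/10}$ and choose $i$ with $2^{-i}\le h_2<2^{1-i}$. Condition on $(X_1,Y_1)$ being any point of $J_i\times L_i$. The expected number of other $Y_j$ within $h_1$ of $Y_1$ is $O(nh_1h_2\sqrt{\log n})=o(1)$. So, with probability tending to one uniformly, there are none, and at most $Cnh_2$ of the $X_j$ are within $h_2$ of $x$. In that case $\omega_1\ge1/(Cnh_2)$. Since $E(s^21_{J_i\times L_i})=2^{-i-1}\ge h_2/4$, the extra term is at least $c/(nh_2)$, and (2) fails.

## 4. Summary

Under (C1)-(C8), Chen's formula holds over his whole bandwidth range. The density of $Y$ need not be bounded below, and the kernel need not be continuous or positive near zero. Conditions (C6) and (C8) cannot simply be deleted, although we do not claim that they are the weakest possible. Condition (C7) can be omitted for almost every $x$, as noted after the proof.

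## Appendix. Conditions and Proofs

Let $x$ lie in a compact interval $A$, and let $A_\varepsilon$ be its closed $\varepsilon$-neighborhood. Chen's conditions are as follows.

(C1): The kernel $K$ is a symmetric probability density, bounded and compactly supported.

(C2): On $A_\varepsilon$, $p_X$ is twice differentiable and bounded away from zero. The density $p$ is uniformly Hölder continuous in each variable.

(C3): The derivatives $m''$ and $f''$ exist, and $m''$, $f''$ and $f$ are Hölder continuous.

(C4): The variance $v(y)=\mathrm{Var}(Z\mid Y=y)$ is bounded. On $A_\varepsilon$, so are $\sigma^2(t)$, $u(t)$ and $E\{v(Y)\mid X=t\}$.

(C5): The following functions exist and are bounded on $A_\varepsilon$:
$$g_1=m'p_X'+\tfrac12m''p_X,\qquad g_2(t)=\int\frac{p(t,y)}{p_Y(y)}dy,\qquad g_3(t)=\int\frac{p^2(t,y)}{p_Y^2(y)}dy,$$
$$g_4(t)=E\{(f'p_Y'/p_Y+\tfrac12f'')(Y)\mid X=t\}.$$

Of (C5), we use only the bound on $g_2$. The additional conditions are these.

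(C6): $\mathrm{Var}(Z\mid X,Y)$ is bounded. This follows from (C4) if $X$ and $Z$ are independent given $Y$.

(C7): The function $u$ is continuous at $x$.

(C8): For some $c_0>0$ and $B_h=\{y:p_h(y)<c_0p_Y(y)\}$, uniformly in $t\in A_\varepsilon$ as $h\to0$,
$$\text{(a) }P(Y\in B_h\mid X=t)=O(h^2),\qquad\text{(b) }E\{f_h(Y)-f(Y)\mid X=t\}=O(h^2).$$

Throughout, $C$ denotes a constant whose value may change, $n$ is large, and $h=h_1$. Rescaling the kernel and the bandwidths together, we may assume that $K$ vanishes outside $[-1,1]$.

By (C2), $p(t,y)\le C+\int_y^{y+1}p(t,s)ds\le C$ for $t\in A_\varepsilon$. By (C3), both of
$$f(y\pm1)-f(y)=\pm f'(y)+\tfrac12f''(y)+O(1)$$
are bounded, so $f'$ and $f''$ are bounded. In particular $|f_h-f|\le Ch$. If $Y$ is confined to a compact interval, (C2) and (C3) need only hold for $y$ in that interval, and these bounds follow from continuity.

The first lemma verifies (C8) under ordinary smoothness assumptions. Case (i) includes the normal law.

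**Lemma 1.** *Under* (C1)-(C5), *Condition* (C8) *holds if either*

(i) *$p_Y$ has a bounded second derivative on $I=\mathbb R$, or*

(ii) *$p_Y$ is Lipschitz and bounded away from zero on a compact interval $I$, and vanishes elsewhere.*

**Proof.** In case (i), $|p_h-p_Y|\le Ch^2$. With $c_0=1/2$ this gives $1_{B_h}\le Ch^2/p_Y$, and (a) follows from the bound on $g_2$. In case (ii), the symmetry of $K$ gives $p_h\ge\frac12\inf_Ip_Y$ on $I$ for small $h$, so $B_h$ is empty if $c_0$ is small.

In both cases $p_Y$ is Lipschitz on $I$, and hence bounded. In case (i) this holds because $\int_0^1\{p_Y(y+s)-p_Y(y-s)\}ds=p_Y'(y)+O(1)$ lies in $[-1,1]$. If $[y-h,y+h]\subset I$, Taylor's formula and $\int zK(z)dz=0$ give
$$p_h(y)\{f_h(y)-f(y)\}=hf'(y)\int zK(z)\{p_Y(y+hz)-p_Y(y)\}dz+O(h^2)=O(h^2).$$
If also $y\notin B_h$, then $|f_h(y)-f(y)|\le Ch^2/p_Y(y)$, and this bound has conditional mean $O(h^2)$. The remaining $y$ have conditional probability $O(h)$, and there $|f_h-f|\le Ch$. This proves (b). ∎

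Write $\hat f(Y_k)=\sum_jb_{kj}Z_j$. The weights $b_{kj}$ are nonnegative, sum to one over $j$, and vanish unless $|Y_j-Y_k|\le h$. Put
$$\tau_k=\max_jb_{kj},\qquad\rho_k=\sum_jb_{kj}f(Y_j)-f_h(Y_k),\qquad\theta(y)=1_{B_h}(y)+\frac1{nh\,p_Y(y)}.$$
We always have $\tau_k\le1$ and $|\rho_k|\le Ch$.

**Lemma 2.** *Under* (C1) *and* (C3), *for $k=1,2$,*
$$E(\tau_k+h^{-2}\rho_k^2\mid X_1,Y_1,X_2,Y_2)\le C\theta(Y_k).$$

**Proof.** Take $k=1$, fix the conditioning variables, and write $y=Y_1$. Let
$$K_j=K((y-Y_j)/h),\qquad S=\sum_{j=1}^nK_j,\qquad\lambda=\sum_{j\ge3}EK_j=(n-2)hp_h(y).$$
The variable $\tau_1+h^{-2}\rho_1^2$ is bounded, and $\min(1,1/\lambda)\le C\theta(y)$. It therefore suffices to prove the bound $C/\lambda$ when $\lambda\ge1$.

Since $K$ is bounded, $\mathrm{Var}(S)\le C\lambda$, and Chebyshev's inequality gives $P(S<\lambda/2)\le C/\lambda$. When $S\ge\lambda/2$,
$$\tau_1\le\frac C\lambda,\qquad|\rho_1|\le\frac2\lambda\Big|\sum_j\zeta_j\Big|,\qquad\text{where }\zeta_j=K_j\{f(Y_j)-f_h(y)\}.$$
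Here $|\zeta_j|\le ChK_j$. The $\zeta_j$ with $j\ge3$ are independent, and they have mean zero by the definition of $f_h$. Hence $E(\sum_j\zeta_j)^2\le Ch^2(1+\lambda)\le Ch^2\lambda$, as required. ∎

**Proof of Theorems 1 and 2.** Let $W_k=h_2^{-1}K((x-X_k)/h_2)$, $\hat p=n^{-1}\sum_kW_k$ and $d_k=\hat f(Y_k)-f_h(Y_k)$. Then $0\le W_k\le C/h_2$, $EW_1\to p_X(x)$, and
$$\hat p\,\{\hat m(x)-m(x)\}=U+R,\qquad U=\frac1n\sum_kW_k\{f_h(Y_k)-m(x)\},\qquad R=\frac1n\sum_kW_kd_k.\tag{4}$$

*Step 1: the i.i.d. average $U$.* By Taylor's formula,
$$\begin{aligned}EU&=\int K(z)\{m(x+h_2z)-m(x)\}p_X(x+h_2z)dz+p_X(x)\beta_n\\&=p_X(x)\{\mu(x)h_2^2+\beta_n\}+o(h_2^2).\end{aligned}\tag{5}$$
Since $|f_h-f|\le Ch$, we have $EU\to0$. Since also $u$ is bounded and $m$ is continuous, $E[\{f_h(Y)-m(x)\}^2\mid X=t]=u(t)+o(1)$ uniformly for $|t-x|\le h_2$. By (C7),
$$nh_2\mathrm{Var}(U)=\int K^2(z)(up_X)(x+h_2z)dz+o(1)\to p_X^2(x)D_1(x).\tag{6}$$

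*Step 2: the remainder $R$.* We have $d_k=\rho_k+\sum_jb_{kj}\{Z_j-f(Y_j)\}$. Let $\mathcal F$ be generated by all the pairs $(X_j,Y_j)$. Given $\mathcal F$, the errors $Z_j-f(Y_j)$ are independent, centered by the Markov property, and of bounded variance by (C6). Therefore
$$\begin{aligned}E(d_kd_l\mid\mathcal F)&\le\rho_k\rho_l+C\sum_jb_{kj}b_{lj}\\&\le\tfrac12(\rho_k^2+\rho_l^2)+C\,1\{|Y_k-Y_l|\le2h\}\min(\tau_k,\tau_l).\end{aligned}\tag{7}$$
Now $ER^2=n^{-1}E(W_1^2d_1^2)+(1-n^{-1})E(W_1W_2d_1d_2)$. By (7) and Lemma 2,
$$ER^2\le C\Big(\frac1{nh_2}+h^2\Big)E\{W_1\theta(Y_1)\}+CE\big[W_1W_21\{|Y_1-Y_2|\le2h\}\min\{\theta(Y_1),\theta(Y_2)\}\big].\tag{8}$$
Condition (C8a), the bound on $g_2$ and the bound on $p$ give, respectively,
$$E\{W_11_{B_h}(Y_1)\}\le Ch^2,\qquad E\{W_1/p_Y(Y_1)\}\le C,\qquad\sup_yE[W_11\{|Y_1-y|\le2h\}]\le Ch.$$
The minimum in (8) is at most
$$1_{B_h}(Y_1)1_{B_h}(Y_2)+\frac1{nh\,p_Y(Y_1)}+\frac1{nh\,p_Y(Y_2)}.$$
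By the independence of the two observations, the last expectation in (8) is thus at most $C\{h^4+h/(nh)\}$. Since $nh\to\infty$ and $h=o(h_2)$,
$$ER^2\le C\Big(\frac1{nh_2}+h^2\Big)\Big(h^2+\frac1{nh}\Big)+\frac Cn=o(n^{-4/5}).\tag{9}$$

*Step 3: the denominator $\hat p$.* Hoeffding's (1963) inequality says that an average of $n$ independent variables in $[0,M]$ differs from its mean by more than $s$ with probability at most $2\exp(-2ns^2/M^2)$. So the event $G=\{|\hat p-EW_1|\le h_2\}$ satisfies
$$P(G^c)\le2\exp(-nh_2^4/C)\le2\exp(-n^{1/5}/C).$$
By (7) and the bound on $u$, we have $E[\{\hat f(Y_k)-m(x)\}^2\mid X_1,\dots,X_n]\le C$ whenever $W_k>0$. By convexity, $E[\{\hat m(x)-m(x)\}^2\mid X_1,\dots,X_n]\le C$, and this also holds when $\hat p=0$.

As $\hat p\le C/h_2$, the event $G^c$ contributes $o(1/n)$ to the second moments of both $\hat m(x)-m(x)$ and $U+R$. On $G$, $\hat p=p_X(x)+o(1)$ uniformly. Hence, by (4),
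$$E\{\hat m(x)-m(x)\}^2=\{p_X(x)^{-2}+o(1)\}E(U+R)^2+o(1/n).$$

By (6) and (9), $ER^2=o(EU^2)$, so the triangle inequality in $L^2$ gives $E(U+R)^2=\{1+o(1)\}EU^2$. Together with (5) and (6), this proves (3). Under (C8b), $\beta_n=O(h_1^2)=o(h_2^2)$, and substituting the value of $h_2$ in (3) gives (2). ∎

Condition (C7) was used only for the limit in (6). That limit holds at every Lebesgue point of $u$, and so at almost every $x\in A$.
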